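# Attention sinks as clocks: a sharp threshold for long-context retrieval in rotary transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Attention sinks are usually explained as a way to switch a head off, a job that gates and diagonal attention can also do. We show that under rotary position embeddings (RoPE) sinks have a second job, which these mechanisms cannot take over: they give distant tokens a common phase. We study the retrieval of one of $T$ random tokens from a noisy cue. The transformers have residual connections, many heads and arbitrary token-wise maps with Lipschitz constant $T^{o(1)}$. Their head dimension and logits are $O(\log T)$. Suppose the RoPE base is $T^\beta$ and the most attended token of layer $\ell$ may receive total attention $T^{\mu_\ell}$. For every fixed depth $L$, we prove that retrieval is possible if and only if $\beta+\mu_1+\dots+\mu_{L-1}>1$. Hence a model whose base is at most linear in the context length must have a sink, and a model without sinks needs a polynomially superlinear base. The lower bound prescribes no attention pattern and remains nontrivial up to depth $\Theta(\log T/\log\log T)$.

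## 1 Introduction

In trained language models, many heads direct much of their attention to a few tokens, typically the beginning-of-sequence (BOS) token. These vertical lines in the attention map are called *attention sinks* [25]. Practitioners exploit them for streaming inference [25] or remove them with gates and modified normalizations [10, 18]. Whether removing them costs anything depends on what they compute.

The prevailing theoretical answer is that a sink lets a head do nothing [11, 19], which also limits mixing [2]. Súkeník, López Amado, Lampert and Mondelli [22] observed that diagonal attention stops communication as well. They explained the prevalence of sinks by showing that sinks are often cheaper. Their comparison concerns two prescribed patterns in one single-head block with absolute positions, and they left the case of RoPE [21] open. A more basic question also remains: does a deep network need sinks once it has other ways to switch heads off?

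A separate literature asks how long a context RoPE can support. Men et al. [15] derived a numerical lower bound on the base from the expected score of one head, and noted that stacking layers might evade it.

We show that these two questions have a common answer. At the level of exponents, retrieval is possible exactly when

$$\text{context length}\;<\;\text{base}\;\times\;\prod_{\text{layers before the last}}\text{sink strength}.$$

Our contributions are as follows.

- Section 4 shows that a query with a random rotation rarely singles out a given key, however the keys are arranged.
- Section 5 proves the lower bound for deep networks. It allows residual connections, MLPs, output gates, learned sink logits and diagonal attention. Sinks are measured only on the task distribution. To our knowledge, it is the first proof that sinks are necessary in the presence of all these components.
- Section 6 gives a matching construction for every depth and every allocation of sink strength among the layers. Tokens read their rotation angle from a sink and then undo the rotation.

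## 2 Related work

**Attention sinks.** Ran-Milo [19] proves that sinks are necessary for trigger-conditional averaging in compositions of single-head softmax layers without residual connections or MLPs. That necessity comes from normalization and disappears with ReLU attention. Súkeník et al. [22] relate sinks to hard attention switches and compare their cost with that of diagonal patterns. Wertheimer et al. [23] observe that RoPE models lose their sink on long inputs.

Ruscio et al. [20] proposed, on geometric and empirical grounds, that sinks act as reference frames. Kazemnejad et al. [13] used BOS to compute positions in models with no positional encoding. Our construction applies this anchoring idea to rotary phases, and our lower bound shows when an anchor is unavoidable.

**RoPE and context length.** Content matching relies on the slow frequencies [3, 4, 9]. Men et al. [15] consider a key that is a noisy copy of the query and require $\sum_j\cos(m\theta_j)\ge0$ at all distances $m$. Their numerical bound grows superlinearly, from $4.3\cdot10^3$ at length 1k to $5.1\cdot10^8$ at length 1M. Liu [14] obtains depth-dependent bounds from a phase-modulation model. Wu et al. [24] bound the length at which a score can be both semantically stable and sensitive to position. These works study criteria on attention scores, whereas we bound the accuracy of the whole network. Other expressivity results for RoPE concern circuits, formal languages and simulation [6, 7, 12].

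**Techniques.** We use attention rollout [1] to bound sensitivities, in the spirit of [2]. The other tools are Riesz products [26], Gaussian interpolation and hypercontractivity [16, 17]. Our use of hypercontractivity is inspired by lower bounds on extracting common randomness [5].

## 3 Problem setup

**Task.** Write $[T]=\{1,\dots,T\}$ and $|\cdot|$ for the Euclidean norm. The *haystack* $x=(x_1,\dots,x_T)$ consists of independent standard Gaussian tokens $x_t=(\xi_t,v_t)\in\mathbb R^n\times\mathbb R$, each with an address $\xi_t$ and a value $v_t$. The position $\sigma$ of the *needle* is uniform on $[T]$ and independent of $x$. The *cue* is

$$y=\rho\,\xi_\sigma+\sqrt{1-\rho^2}\,\zeta,$$

where $\rho\in(0,1)$ is fixed and $\zeta$ is an independent standard Gaussian vector. The model reads BOS at position $0$, then the haystack, then the cue at position $*=T+1$. It outputs $f\in[-1,1]$, and its *advantage* is $\mathrm{Adv}=\mathbb E[f\operatorname{sign}(v_\sigma)]$.

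**Model.** The initial states are a fixed vector $h_0^0$, the vectors $h_t^0=\mathrm{Emb}(x_t)+p_t$ for $t\in[T]$, and $h^0_*=\mathrm{Emb}_*(y)$. There are $L$ layers with at most $H$ heads each.

A head has query and key maps $Q,K$ with values in $\mathbb C^k$, a value map $V$, and optionally a null logit $S_\emptyset$. Let $\langle q,\kappa\rangle=\operatorname{Re}\sum_j\bar q_j\kappa_j$ and $\Phi=\operatorname{diag}(e^{\mathrm i\theta_1},\dots,e^{\mathrm i\theta_k})$. On input states $h_t$, the head computes, for $z\le t$,

$$S_{tz}=\langle\Phi^tQ(h_t),\Phi^zK(h_z)\rangle,\qquad A_{tz}=\frac{e^{S_{tz}}}{e^{S_\emptyset(h_t)}+\sum_{z'\le t}e^{S_{tz'}}},\qquad o_t=\sum_{z\le t}A_{tz}V(h_z).$$

Omitting the null term gives ordinary softmax. Layer $\ell$ sets $h_t^\ell=F_\ell(h_t^{\ell-1},o_t^1,\dots,o_t^H)$, and the output is $f=\mathrm{Out}(h_*^L)$. The width is unrestricted. The model has *gain* $\Lambda$, *base* $b$ and *scale* $a\ge1$ if the following hold.

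- **(A1)** The maps $\mathrm{Emb},\mathrm{Emb}_*,Q,K,V,S_\emptyset,F_\ell,\mathrm{Out}$ are $\Lambda$-Lipschitz. Also $|V|\le\Lambda$, $\sum_{t=1}^{T-1}|p_{t+1}-p_t|\le\Lambda$, and $\Lambda\ge\max\{H+1,n+1,\log T\}$.
- **(A2)** $1\ge\theta_1>\dots>\theta_k\ge1/b$, and $\theta_j/\theta_{j+1}\ge e^{1/a}$.
- **(A3)** $Q$ and $K$ take values in the ball $\mathbb B$ of radius $R=\sqrt{a\log T}$.

Condition (A1) covers residual connections, RMSNorm with a stabilizer $\epsilon$, MLPs and output gates. For these components, the gain is polynomial in the dimensions, the weight norms and $1/\epsilon$. The optional vectors $p_t$ can carry coarse position information, such as a marked prefix.

The standard schedule $\theta_j=b^{-(j-1)/k}$ satisfies (A2) when $k\le a\log b$. Condition (A3) is the kind of bound that query-key normalization enforces. It puts the logits on the scale $\log T$, which is the scale needed to select one of $T$ tokens (see also [8]).

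**Attention switches.** Both switches of [22] are available in this model without any sink. A large null logit makes the output of a head nearly zero. If $V$ has a constant coordinate, $F_\ell$ can read the null weight $1-\sum_zA_{tz}$ and add that multiple of $V(h_t)$, which reproduces diagonal attention.

**Sink strength.** The sink strength of layer $\ell$ is one plus its largest column sum:

$$M_\ell(x)=1+\max_{\text{heads of layer }\ell}\ \max_{0\le z\le T}\ \sum_{t=z}^TA_{tz}.$$

By causality, it depends only on the haystack. It is $O(1)$ for diagonal and previous-token heads, $O(\log T)$ for uniform attention, and $\Theta(T)$ for a BOS sink.

## 4 Warm-up: Why a rotating query cannot single out a key

Suppose a head knows the offset between its query and the keys only up to a random error. Put

$$\gamma=\frac1{80a^2\log(65a)},\qquad U=\lceil bT^{-\gamma}\rceil,$$

and let $u$ be uniform on $\{0,\dots,U-1\}$. The following result is proved in Appendix A.

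**Proposition 4.1.** *For every $a\ge1$ there is $c_0>0$ such that the following holds for large $T$. Assume (A2) with $T^{1/a}\le b\le T^2$, and let $\kappa_1,\dots,\kappa_T\in\mathbb B$. There is a family of at most $T^{\gamma/4}$ partitions of $[T]$, each with at most $T^{1/(16a)}$ classes, such that for every $q\in\mathbb B$ one of the partitions satisfies*

$$\mathbb P_u\Big(\langle\Phi^uq,\kappa_z-\bar\kappa_z\rangle\ge\tfrac3{16}\log T\Big)\le13\,T^{-c_0}\qquad\text{for all }z\in[T].$$

*Here $\bar\kappa_z$ is the mean key in the class of $z$.*

Most keys lie in large classes. By Jensen's inequality, a key whose score is close to the mean of a large class receives little attention. Note that $U$ is polynomially smaller than $b$, so some frequencies barely rotate. They are too few to separate the keys, which is the reason a linear base will not suffice.

## 5 Necessity of sinks for retrieval in deep transformers

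A deep model has several possible ways around Proposition 4.1. The needle can copy itself to other positions. Tokens can try to infer their phases. The needle and the cue can also try to synchronize through a third token, which both select by content. Our main theorem shows that none of this works without sinks.

**Theorem 5.1.** *There is an absolute constant $C$ with the following property. For every $a\ge1$ and $\rho\in(0,1)$ there are $c>0$ and $T_0$ such that the following holds for $T\ge T_0$. Consider any transformer of depth $L$, gain $\Lambda$, scale $a$ and base $b\ge T^{1/a}$. Let $m_1,\dots,m_{L-1}\ge1$ satisfy*

$$b\,m_1\cdots m_{L-1}\le T^{1+c},$$

*and let $\delta=\mathbb P(M_\ell(x)>m_\ell\text{ for some }\ell<L)$. Then*

$$\mathrm{Adv}\le\Lambda^{CL}\,(T^{-c}+\delta)^{1/4}.$$

The proof, in Appendix B, has three parts.

1. If no column is heavy, the start of the sequence influences few tokens. Shifting the haystack then leaves most states nearly unchanged and rotates their keys. Proposition 4.1 therefore applies to any query computed from the cue alone.
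2. A query may also depend on the haystack. This helps only if the query and the needle depend on the same tokens. Because the cue is noisy, hypercontractivity bounds that overlap in terms of the column sums.
3. No head at the final position therefore attends much to the needle, or to any token that the needle influences. Resampling the needle barely changes the output.

**Corollary 5.2.** *In the setting of Theorem 5.1, the following hold.*

*(i) If $L$ is fixed, $\Lambda=T^{o(1)}$ and $b\prod_{\ell<L}\mathbb EM_\ell\le T^{1+c/2}$, then $\mathrm{Adv}\le T^{-c/(8L)+o(1)}$.*

*(ii) Let $L$ be arbitrary and $b\le T^{1+c/2}$. Suppose that, with probability at least $1-T^{-c}$, $M_\ell\le T^{c/(2L)}$ for all $\ell<L$. Then constant advantage requires $\Lambda^L\ge T^{\Omega(1)}$.*

By (i), a successful model with $b=O(T)$ has a sink of polynomial strength, and a successful model with $\mathbb EM_\ell=T^{o(1)}$ has $b\ge T^{1+\Omega(1)}$. This gives a qualitative counterpart, for deep sink-free networks, of the superlinear growth found numerically in [15]. By (ii), avoiding both requirements takes polynomial gain at fixed depth, or depth $\Omega(\log T/\log\log T)$ at polylogarithmic gain.

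**Summary.** When the base is at most linear in the context length, retrieval requires a sink even if heads can be switched off by other means.

## 6 Sinks as a mechanism for undoing the rotation

The product in Theorem 5.1 determines the exact threshold.

**Theorem 6.1.** *Fix $\rho\in(0,1)$, $L\ge1$, $\beta>0$ and $\mu_1,\dots,\mu_{L-1}\ge0$, and let $n=2\lceil50\rho^{-2}\log T\rceil$. Consider families of depth-$L$ transformers, indexed by $T$, with constant scale, gain $T^{o(1)}$, base $T^\beta$, and $\mathbb EM_\ell\le T^{\mu_\ell+o(1)}$ for $\ell<L$.*

*(i) If $\beta+\sum_\ell\mu_\ell\le1$, every such family has $\mathrm{Adv}\le T^{-\Omega(1)}$.*

*(ii) If $\beta+\sum_\ell\mu_\ell>1$, some such family has $\mathrm{Adv}\to1$. It uses ordinary softmax, the standard frequency schedule and polylogarithmic gain.*

The proof is in Appendix C. The mechanism is simplest for $L=2$ and $\mu_1=1$, where no vectors $p_t$ are needed. Give BOS the only nonzero key, in frequency $\theta_j$. The attention that token $t$ pays to BOS is then an increasing function of $\cos(\theta_jt+\psi)$, where the head chooses the offset $\psi$. Combining several offsets recovers $e^{-\mathrm i\theta_jt}$. The second layer multiplies queries and keys by this number, which cancels the rotation, and matches addresses at any distance.

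In general, each layer passes the phase from a marked prefix to a longer one. Its sink strength is, up to lower-order factors, the ratio of the two lengths.

This also gives a RoPE comparison between sinks and diagonal attention of the kind sought in [22], with retrieval as the task and gain as the cost. For $\beta\le1$, a BOS sink achieves polylogarithmic gain in two layers. Every fixed-depth solution built from diagonal, local, uniform or switched-off heads needs polynomial gain.

**Summary.** A sink of strength $M$ can stand in for a factor $M$ in the base, and at the level of exponents it can do no more.

## 7 Concluding remarks

We determined when rotary transformers can retrieve from a long context. The results show that *(i)* a sink can supply a shared phase, *(ii)* gates and diagonal patterns cannot replace it in this role, and *(iii)* without sinks, additional layers do not remove the need for a superlinear base. Removing sinks and choosing the frequencies are therefore linked design decisions.

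The results are asymptotic, and the constant $c$ is small. They concern what networks can represent, and do not show that pretrained models use their sinks as clocks. Unrotated coordinates, as in partial RoPE, fall outside (A2), and sufficiently many of them solve the task directly.

Several questions remain. Does the threshold persist for logits much larger than $\log T$, or for denser frequency schedules? Does it hold for noiseless cues, where hypercontractivity gives no gain? Does training find the mechanism of Section 6?

## A Proofs for Section 4

We first adapt the classical Riesz product bound to a finite range of integers.

**Lemma A.1.** *Let $\theta_j\in[1/U,1]$ be decreasing frequencies with consecutive ratios at least $e^{1/a}$. For every nonzero complex vector $\omega$ and every $s>0$,*

$$\mathbb P_u\Big(\operatorname{Re}\sum_j\omega_je^{\mathrm i\theta_ju}\ge s\Big)\le13\exp\Big(-\frac{s^2}{6a|\omega|^2}\Big).$$

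*Proof.* Define $\nu(u)=\frac1{4\pi U}\big(\frac{\sin(u/4U)}{u/4U}\big)^2$ on $\mathbb Z$. Poisson summation gives

$$\sum_u\nu(u)e^{\mathrm i\theta u}=(1-2U|\theta|)_+\qquad\text{for }|\theta|\le\pi.$$

Thus $\nu$ is a probability measure. Moreover $13\nu(u)\ge1/U$ for $0\le u<U$. It suffices to prove the bound under $\nu$, without the factor $13$.

Split the indices into residue classes modulo $p=\lceil2a\rceil\le3a$. Within a class, consecutive frequencies have ratio greater than $3$. A nonempty signed sum of distinct frequencies from one class therefore has modulus in $[1/(2U),3/2]$, where the transform of $\nu$ vanishes.

Let $X_i$ be the part of the sum that comes from class $i$. Apply $e^{\lambda\cos\psi}\le\cosh\lambda+\sinh\lambda\cos\psi$ to each term and expand the product. All nonconstant terms have mean zero, so

$$\mathbb E_\nu e^{\lambda X_i}\le\prod_{j\text{ in class }i}\cosh(\lambda|\omega_j|).$$

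Hölder's inequality gives $\mathbb E_\nu e^{\lambda\sum_iX_i}\le e^{p\lambda^2|\omega|^2/2}$. Markov's inequality with $\lambda=s/(p|\omega|^2)$ finishes the proof. ∎

**Proof of Proposition 4.1.** By (A2), $k\le3a\log T$. The set $J_0=\{j:\theta_j<1/U\}$ has at most $1+a\gamma\log T$ elements.

Choose $\gamma'\in(0,\gamma]$ with $\gamma'\log(3ea/\gamma')\le\gamma/4$, and put $r=\gamma'\log T$. Consider all sets $J$ obtained by adding at most $r$ indices to $J_0$. There are at most $(3ea/\gamma')^r\le T^{\gamma/4}$ of them.

For each $J$, divide the ball of radius $R$ in $\mathbb C^J$ into cells of diameter at most $R/(16a)$. By the volumetric covering bound, for large $T$ the number of cells can be taken to be at most

$$(65a)^{2|J|}\le(65a)^{5a\gamma\log T}=T^{1/(16a)}.$$

Partition $[T]$ according to the cell that contains the restriction of $\kappa_z$ to $J$.

Given $q$, take $J=J_0\cup\{j:|q_j|^2>R^2/r\}$. For every $u$, the coordinates in $J$ contribute at most $R^2/(16a)=\frac1{16}\log T$ to $\langle\Phi^uq,\kappa_z-\bar\kappa_z\rangle$. The other coordinates form a sum as in Lemma A.1, with $|\omega|^2\le4R^4/r$. Taking $s=\frac18\log T$ proves the claim with $c_0=\gamma'/(1536a^3)$. ∎

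## B Proofs for Section 5

### B.1 Notation and influence bounds

Take $c=\min\{\gamma/4,\ c_0,\ (1-\rho)/(8a)\}$, and let $T$ be large in terms of $a$ and $\rho$. We write $X\lesssim Y$ if $X\le\Lambda^{C'L}Y$ for an absolute constant $C'$. Put

$$m=m_1\cdots m_{L-1},\qquad N=\lceil T^{1-1/(4a)}\rceil.$$

The hypotheses give $R\le\Lambda$, $k\le\Lambda^2$ and

$$m/N\le T^{-1/(4a)},\qquad Um\le2T^{1-3\gamma/4}.\tag{1}$$

Let $\mathcal G$ be the set of haystacks with $M_\ell\le m_\ell$ for all $\ell<L$. On positions $0,\dots,T$, define

$$B^\ell=I+\sum_{\text{heads of layer }\ell}A,\qquad P^\ell=B^\ell\cdots B^1,\qquad P=P^{L-1},\qquad D=P^\top P,$$

with $P^0=I$. Then $P^\ell\le P$ entrywise for $\ell<L$. Every product of consecutive matrices $B^\ell$ has row sums $\lesssim1$. On $\mathcal G$, the column sums of $B^\ell$ are at most $Hm_\ell$, so those of $P$ are $\lesssim m$. For any fixed haystack and any set $\mathcal Z$ of positions, the row sums give

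$$\frac1T\sum_{j\in[T]}\sum_{z\in\mathcal Z}P_{zj}\lesssim\frac{|\mathcal Z|}T.\tag{2}$$

For a function $h$ of the haystack, let $|\partial_ih|$ be its pointwise Lipschitz constant in $x_i$, that is, the upper limit of the difference quotients at the given point. The usual chain and product inequalities hold for this quantity everywhere. Where $h$ is differentiable, it equals the operator norm of the partial derivative.

**Lemma B.1.** *For $i,j\in[T]$ and $t,z\le T$:*

*(a) $|\partial_ih_t^\ell|\lesssim P_{ti}$ for $\ell<L$.*

*(b) $\sum_i|\partial_ih_*^\ell|\lesssim1$ for $\ell\le L$, with the cue held fixed.*

*(c) $|\partial_iP_{zj}|\lesssim\min\{1,D_{ji}\}$.*

*Proof.* For a head with input states $h_t$, differentiating the softmax gives

$$|\partial_i\log A_{tz}|\le\Lambda^{O(1)}\Big(|\partial_ih_t|+|\partial_ih_z|+\sum_{z'}A_{tz'}|\partial_ih_{z'}|\Big).\tag{3}$$

Since values are bounded and Lipschitz, $|\partial_ih_t^\ell|\le\Lambda^{O(1)}\sum_zB^\ell_{tz}|\partial_ih_z^{\ell-1}|$. Induction gives $|\partial_ih_t^\ell|\le\Lambda^{O(\ell+1)}P^\ell_{ti}$, which proves (a). The same recursion holds when position $*$ and layer $L$ are included. Summing it over $i$ proves (b).

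By (3), $|\partial_iB^\ell_{tt'}|\lesssim B^\ell_{tt'}(P_{ti}+P_{t'i})$ for $\ell<L$. Therefore

$$|\partial_iP_{zj}|\lesssim\sum_{\ell<L}\sum_{t,t'}(B^{L-1}\cdots B^{\ell+1})_{zt}\,B^\ell_{tt'}\,P^{\ell-1}_{t'j}\,(P_{ti}+P_{t'i}).$$

Bounding the last factor shows that this is $\lesssim1$. Alternatively, sum over $t'$ first in the term with $P_{ti}$, and over $t$ first in the term with $P_{t'i}$. Both terms are then $\lesssim\sum_tP_{tj}P_{ti}=D_{ji}$. ∎

### B.2 A test for attention to the needle

Fix a layer $\ell\le L$ and one of its heads until the end of Section B.4. Its rotated keys are $\kappa_z=\Phi^zK(h_z^{\ell-1})$ for $z\in[T]$.

For $q\in\mathbb B$, let $\tau(q,x)$ be the mean of the $N$ largest scores $\langle q,\kappa_z\rangle$. It is at least the mean score over any set of $N$ or more positions. Define $\chi(s)=\min\{1,(s-\frac14\log T)_+\}$ and

$$\varphi(q,x,j)=\max_{z\in[T]}\ P_{zj}\,\chi\big(\langle q,\kappa_z\rangle-\tau(q,x)\big).$$

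Thus $\varphi$ detects a token that is influenced by $x_j$ and has an unusually high score. We extend $\varphi$ to all $q\in\mathbb C^k$ by projecting $q$ onto $\mathbb B$.

**Lemma B.2.** *We have $0\le\varphi\lesssim1$, and the Lipschitz constant of $\varphi$ in $q$ is $\lesssim1$. Moreover,*

$$\sup_q|\partial_i\varphi(q,x,j)|\lesssim\mathbf 1_{\mathcal G}\min\{1,D_{ji}\}+m/N+\mathbf 1_{\mathcal G^c}.\tag{4}$$

*If the rotated query at position $*$ is $q$, then*

$$\sum_{z\in[T]}A_{*z}P_{zj}\le\varphi(q,x,j)+eT^{-1/2}\sum_zP_{zj}.\tag{5}$$

*Proof.* The first two claims follow from $P_{zj}\lesssim1$ and $|\kappa_z|\le R$.

The function $\tau$ is a maximum of averages over sets of $N$ positions. By Lemma B.1(a), $|\partial_i\tau|\lesssim1$ everywhere and $|\partial_i\tau|\lesssim m/N$ on $\mathcal G$. The product rule, Lemma B.1(c) and $P_{zj}P_{zi}\lesssim\min\{1,D_{ji}\}$ now give (4).

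By Jensen's inequality, the softmax denominator at position $*$ is at least $Ne^\tau$. Positions with $\chi<1$ therefore have $A_{*z}\le eT^{1/4}/N\le eT^{-1/2}$. Positions with $\chi=1$ have $P_{zj}\le\varphi$. This proves (5). ∎

### B.3 Queries that depend only on the needle

**Lemma B.3.** *Let $x$ be a standard Gaussian haystack and let $\sigma$ be an independent uniform position. Let $q\in\mathbb B$ be random, with a conditional law given $(x,\sigma)$ that depends only on the vector $x_\sigma$. Then $\mathbb E\varphi(q,x,\sigma)\lesssim T^{-c}+\delta$.*

*Proof.* **Step 1: shifting the haystack.** Draw $u$ as in Section 4, independently of everything else. Let $x'_t=x_{t+u}$ and $\sigma'=\sigma-u$, with indices taken cyclically in $[T]$. The triples $(q,x',\sigma')$ and $(q,x,\sigma)$ have the same law, so it suffices to bound the mean of $\varphi'=\varphi(q,x',\sigma')$. At a cost $\lesssim\delta+U/T$, we restrict to the event that $x,x'\in\mathcal G$ and $\sigma>u$.

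Mark quantities from the run on $x'$ with a prime, and add $u$ to their position labels. Both runs then contain $x_t$ at label $t$ for $u<t\le T$, and the primed BOS has label $u$. When comparing matrices, we restrict the primed ones to labels at most $T$ and pad them with zeros below label $u$. By causality, this operation commutes with taking products.

**Step 2: most states barely change.** For $0\le i<L$, put $e_t^i=1$ if $t\le u$, and $e_t^i=|h_t^i-h_t'^{\,i}|$ if $u<t\le T$. By (A1), $\sum_te_t^0\le2U\Lambda$.

Two softmax vectors $\pi,\pi'$ with scores $s,s'$ satisfy

$$\sum_z|\pi_z-\pi'_z|\le2\sum_z(\pi_z+\pi'_z)\min\{1,|s_z-s'_z|\}.\tag{6}$$

To see this, assume by symmetry that $\pi$ has the larger denominator. Then $\pi'_z\ge\pi_ze^{-|s_z-s'_z|}$, and the left side equals $2\sum_z(\pi_z-\pi'_z)_+$. The argument also covers a score that equals $-\infty$ in one of the two vectors.

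For $t\ge z>u$, the relative position is the same in both runs. The scores in layer $i$ therefore differ by at most $R\Lambda(e_t^{i-1}+e_z^{i-1})$. Apply (6), treating the null logit as one more entry. For all $t\le T$, we obtain

$$e_t^i+\sum_z|B^i_{tz}-B'^{\,i}_{tz}|\le\Lambda^{O(1)}\sum_z(B^i_{tz}+B'^{\,i}_{tz})\,e_z^{i-1}.$$

For $t\le u$, this holds simply because $e_t^{i-1}=1$ and $B^i_{tt}\ge1$.

Let $\|\cdot\|_1$ be the sum of the absolute entries of a matrix. Summing over $t$ and using the column bounds gives

$$\sum_te_t^i+\|B^i-B'^{\,i}\|_1\lesssim Um_1\cdots m_i.$$

Now write

$$P-P'=\sum_{i=1}^{L-1}B^{L-1}\cdots B^{i+1}\,(B^i-B'^{\,i})\,B'^{\,i-1}\cdots B'^{\,1}.$$

The left factor has column sums $\lesssim m_{i+1}\cdots m_{L-1}$, and the right factor has row sums $\lesssim1$. With $e_t=e_t^{\ell-1}$, we conclude that

$$\|P-P'\|_1+\sum_te_t\lesssim Um.\tag{7}$$

**Step 3: exceptional positions.** Apply Proposition 4.1 to the unprimed keys. Call $z$ *bad* if at least one of the following holds:

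- $e_z>\Lambda^{-2}$;
- in some partition, its class has fewer than $2N$ elements;
- in some partition, the mean of $e_t$ over its class exceeds $1/(4\Lambda^2)$.

The bad set depends only on $(x,u)$. By (1) and (7), its size is at most

$$2NT^{\gamma/4+1/(16a)}+(1+4T^{\gamma/4})\Lambda^2\sum_te_t\ \lesssim\ T^{1-c}.\tag{8}$$

For $u<z\le T$, the primed token with label $z$ has actual position $z-u$. Hence $|\kappa'_z-\Phi^{-u}\kappa_z|\le\Lambda e_z$.

Suppose that such a $z$ is not bad. Take its class in the partition associated with $q$, and let $\bar e$ be the mean of $e_t$ over that class. Deleting the labels at most $u$ removes at most a fraction $\bar e\le1/2$ of the class, so at least $N$ labels remain. Averaging over them gives

$$\tau(q,x')\ge\langle\Phi^uq,\bar\kappa_z\rangle-2R^2\bar e-2R\Lambda\bar e\ge\langle\Phi^uq,\bar\kappa_z\rangle-1.$$

Also $\langle q,\kappa'_z\rangle\le\langle\Phi^uq,\kappa_z\rangle+1$. For large $T$, the primed cutoff at $z$ therefore vanishes outside the event

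$$E_z=\big\{\langle\Phi^uq,\kappa_z-\bar\kappa_z\rangle\ge\tfrac3{16}\log T\big\}.$$

**Step 4: averaging.** On the event of Step 1, we have shown that

$$\varphi'\le\sum_{T<z\le T+u}P'_{z\sigma}+\sum_{z\le T}|P'_{z\sigma}-P_{z\sigma}|+\sum_{z\text{ bad}}P_{z\sigma}+\sum_{z\in[T]}P_{z\sigma}\mathbf 1_{E_z}.$$

Average the first three terms over $\sigma$, which is independent of $(x,u)$. By (1), (2), (7) and (8), each is $\lesssim T^{-c}$. In the last term, drop the restriction of Step 1 and average first over $u$, which is independent of $(q,x,\sigma)$. Proposition 4.1 and (2) show that its mean is $\lesssim T^{-c_0}$. ∎

### B.4 Queries that also depend on the haystack

We use the following coupling. Let $w$ be a standard Gaussian haystack. Let $\Sigma$ be a uniformly random $N$-element subset of $[T]$, and let $\sigma$ be uniform on $\Sigma$. Form $x^0$ by replacing the tokens of $w$ in $\Sigma$ with fresh Gaussian tokens. Draw one more independent token $g=(\xi,v)$, and let $y=\rho\xi+\sqrt{1-\rho^2}\zeta$. For $\alpha\in[0,\pi/2]$, let $x^\alpha$ agree with $x^0$ except that

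$$x^\alpha_\sigma=\cos\alpha\;x^0_\sigma+\sin\alpha\;g.$$

This coupling has four properties.

- The triple $(x^{\pi/2},\sigma,y)$ has the law of the task.
- The pair $(g,y)$ is independent of $(w,x^0,\Sigma,\sigma)$.
- Each $x^\alpha$ is a standard Gaussian haystack independent of $\sigma$.
- Given $(w,\Sigma,x^\alpha)$, the position $\sigma$ is uniform on $\Sigma$.

Let $q(w,y)=\Phi^{T+1}Q(h_*^{\ell-1}(w,y))$ be the rotated query computed on haystack $w$ with cue $y$. We will show that $w$ can be replaced here by an independent copy $w'$. Write $w^\vartheta=\cos\vartheta\,w+\sin\vartheta\,w'$ for $\vartheta\in[0,\pi/2]$.

**Lemma B.4.** *Let $G$ be a Lipschitz map from haystacks to $\mathbb R^p$. Let $\Psi(q,w)$ be bounded and Lipschitz, with Lipschitz constant $\lambda$ in $q$, and suppose $|\partial_i\Psi(q,w)|\le\Delta_i(w)$ for all $q$. Then, for every $s>0$,*

$$\big|\mathbb E\Psi(G(w),w)-\mathbb E\Psi(G(w'),w)\big|\le2\lambda s\sqrt p+\frac{2p^{3/2}}s\sup_\vartheta\mathbb E\sum_i|\partial_iG(w^\vartheta)|\,\Delta_i(w).$$

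*Proof.* Let $\Psi_s(q,w)=\mathbb E_Z\Psi(q+sZ,w)$, where $Z$ is standard Gaussian in $\mathbb R^p$. Then $|\Psi_s-\Psi|\le\lambda s\sqrt p$. The identity $\nabla_q\Psi_s=s^{-1}\mathbb E_Z[Z\,\Psi(q+sZ,w)]$ gives $|\partial_i\nabla_q\Psi_s|\le\sqrt p\,\Delta_i/s$.

The velocity $\dot w=-\sin\vartheta\,w+\cos\vartheta\,w'$ is standard Gaussian and independent of $w^\vartheta$. Also $w=\cos\vartheta\,w^\vartheta-\sin\vartheta\,\dot w$. For almost every $\vartheta$, Gaussian integration by parts in $\dot w$ gives

$$\begin{aligned}\frac d{d\vartheta}\mathbb E\Psi_s(G(w^\vartheta),w)&=\sum_i\mathbb E\big\langle\nabla_q\Psi_s,\ \partial_iG(w^\vartheta)\,\dot w_i\big\rangle\\&=-\sin\vartheta\sum_i\mathbb E\operatorname{tr}\big(\partial_iG(w^\vartheta)^\top\,\partial_i\nabla_q\Psi_s\big).\end{aligned}$$

Here the derivatives of $\Psi_s$ are evaluated at $(G(w^\vartheta),w)$, and $\partial_i$ acts on the second argument of $\Psi_s$. Each trace is at most $p$ times the product of the two operator norms in absolute value. Integrating over $\vartheta$ proves the lemma. ∎

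We also need Gaussian hypercontractivity in its two-function form [16; 17, Chapter 11]. If $\xi,y$ are $\rho$-correlated standard Gaussian vectors, then $\mathbb E[f_1(y)f_2(\xi)]\le\|f_1\|_{1+\rho}\|f_2\|_{1+\rho}$. For functions with values in $[0,1]$, it follows that

$$\mathbb E[f_1(y)f_2(\xi)]\le(\mathbb Ef_1\cdot\mathbb Ef_2)^{1/(1+\rho)}.\tag{9}$$

**Lemma B.5.** *For every $\alpha$, we have $\mathbb E\varphi(q(w,y),x^\alpha,\sigma)\lesssim(T^{-c}+\delta)^{1/2}$.*

*Proof.* Condition on $\Sigma$, $\sigma$, the fresh tokens, $g$ and $y$. Apply Lemma B.4 with $p=2k$, $G=q(\cdot,y)$ and $\Psi(q,w)=\varphi(q,x^\alpha,\sigma)$, and then remove the conditioning. By (4), we may take

$$\Delta_i\lesssim Y_i+m/N+\mathbf 1_{\mathcal G^c}(x^\alpha),\qquad Y_i=\mathbf 1_{\mathcal G}(x^\alpha)\min\{1,D_{\sigma i}(x^\alpha)\}.$$

Fix $\vartheta$. By Lemma B.1(b), $|\partial_iG(w^\vartheta)|\lesssim r_i$ for nonnegative functions $r_i$ of $(w,w',y)$ with $\sum_ir_i\le1$. The expectation on the right side of Lemma B.4 is therefore

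$$\lesssim\mathbb E\sum_ir_iY_i+m/N+\delta.$$

Let bars denote conditional expectations given $(w,w')$. Since $\sigma$ is uniform on $\Sigma$ given $(w,\Sigma,x^\alpha)$,

$$\bar Y_i\le\frac1N\,\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_t\Big(\sum_jP_{tj}\Big)P_{ti}\ \Big|\ w\Big]\lesssim\frac mN.$$

Since $\sigma$ is independent of $x^\alpha$,

$$\mathbb E\sum_i\bar Y_i\le\frac1T\,\mathbb E\sum_t\Big(\sum_jP_{tj}\Big)^2\lesssim1.$$

Given $(w,w')$, the variable $r_i$ is a function of $y$, and $Y_i$ is conditionally independent of $y$ given $\xi$. Apply (9) to $r_i$ and $\mathbb E[Y_i\mid w,w',\xi]$. With $\eta=1/(1+\rho)$,

$$\mathbb E[r_iY_i\mid w,w']\le\bar r_i^{\,\eta}\,\bar Y_i^{\,1-\eta}\,\bar Y_i^{\,2\eta-1}\le(\bar r_i+\bar Y_i)\,\bar Y_i^{(1-\rho)/(1+\rho)}.$$

Summing over $i$ and using (1) gives

$$\mathbb E\sum_ir_iY_i\lesssim(m/N)^{(1-\rho)/(1+\rho)}\le T^{-c}.$$

Taking $s=(T^{-c}+\delta)^{1/2}$ in Lemma B.4 shows that replacing $q(w,y)$ with $q(w',y)$ changes the mean of $\varphi$ by $\lesssim s$. The conditional law of $q(w',y)$ given $(x^\alpha,\sigma)$ depends only on $x^\alpha_\sigma$. Lemma B.3 therefore completes the proof. ∎

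### B.5 Proofs of Theorem 5.1 and Corollary 5.2

Put $\varepsilon=(T^{-c}+\delta)^{1/4}$. All runs below use the same cue $y$, which we omit from the notation.

**Step 1: replacing random tokens.** Move the entries in $\Sigma$ from $w$ to $x^0$ along the path $\cos\vartheta\,w_i+\sin\vartheta\,x^0_i$. At each time, the current haystack, the set $\Sigma$ and the cue are independent. Given these, the velocities at positions in $\Sigma$ are standard Gaussian. Lemma B.1(b) gives, for all $\ell\le L$,

$$\mathbb E|h_*^\ell(x^0)-h_*^\ell(w)|\lesssim N/T\lesssim\varepsilon.\tag{10}$$

**Step 2: inserting the needle with the query frozen.** For a head in layer $\ell$, let $o(h;x)$ be its output at position $*$ when the input state at that position is $h$ and the haystack is $x$. This function is $\Lambda^{O(1)}$-Lipschitz in $h$.

Freeze $h=h_*^{\ell-1}(w)$. By (3) and Lemma B.1(a),

$$|\partial_\sigma o(h;x^\alpha)|\lesssim Z_\alpha:=\sum_{z\in[T]}A_{*z}P_{z\sigma}(x^\alpha),$$

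where the weights $A_{*z}$ use the frozen query and the keys of $x^\alpha$. We have $Z_\alpha\lesssim1$. By (2), (5) and Lemma B.5, $\mathbb EZ_\alpha\lesssim\varepsilon^2$, and hence $\mathbb EZ_\alpha^2\lesssim\varepsilon^2$. The velocity of $x^\alpha_\sigma$ is standard Gaussian, so Cauchy–Schwarz gives

$$\mathbb E|o(h;x^{\pi/2})-o(h;x^0)|\lesssim\int_0^{\pi/2}\sqrt{(n+1)\,\mathbb EZ_\alpha^2}\;d\alpha\lesssim\varepsilon.\tag{11}$$

**Step 3: unfreezing the query.** Let $d_\ell=\mathbb E|h_*^\ell(x^{\pi/2})-h_*^\ell(x^0)|$, so that $d_0=0$. In each head of both runs, replace the state at position $*$ by $h_*^{\ell-1}(w)$. The Lipschitz bound on $o$, together with (10) and (11), gives

$$d_\ell\le\Lambda^{O(1)}d_{\ell-1}+\Lambda^{O(L)}\varepsilon.$$

Hence $d_L\lesssim\varepsilon$. The output on $(x^0,y)$ is independent of the label $\operatorname{sign}(v)$, which has mean zero. Therefore $\mathrm{Adv}\le\Lambda d_L\lesssim\varepsilon$. This proves Theorem 5.1. ∎

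For Corollary 5.2(i), take $m_\ell=T^{c/(2L)}\,\mathbb EM_\ell$. Markov's inequality gives $\delta\le LT^{-c/(2L)}$, and Theorem 5.1 applies. For (ii), take $m_\ell=T^{c/(2L)}$. The theorem then gives $\mathrm{Adv}\le\Lambda^{CL}(2T^{-c})^{1/4}$. ∎

## C Proofs for Section 6

For Theorem 6.1(i), enlarge $a$ so that $1/a\le\beta$. This only weakens (A2) and (A3). Corollary 5.2(i) then gives the claim.

For part (ii), put $\mu=\sum_\ell\mu_\ell$. If $\mu>1$, decrease the exponents until $\mu=1$. Set

$$\varepsilon_0=\frac{\beta+\mu-1}2,\qquad k=\Big\lceil\frac{\beta n}{2\varepsilon_0}\Big\rceil,\qquad b=T^\beta,\qquad\theta_j=b^{-(j-1)/k}.$$

Since $k=O(\log T)$, condition (A2) holds with a constant $a$. We use only the last $n/2$ frequencies, all of which are at most $T^{-\beta+\varepsilon_0}$.

**Step 1: initial phases.** Define

$$U_\ell=\big\lceil(T+2)^{1-\mu_\ell-\dots-\mu_{L-1}}\big\rceil\quad(\ell<L),\qquad U_L=T+2.$$

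The embedding stores the content of each token and the flags $\mathbf 1\{t<U_\ell\}$. The flags have total variation at most $L$.

Each position also holds one complex number $\pi_{tj}$ per used frequency, initially equal to $1$. We maintain the following property at the input to layer $\ell$: the numbers $\pi_{tj}$ are deterministic, satisfy $|\pi_{tj}|\le1$, and

$$|\pi_{tj}-e^{-\mathrm i\theta_jt}|\le\varepsilon_\ell\qquad\text{for all }t<U_\ell.\tag{12}$$

Since $\theta_jU_1=O(T^{-\varepsilon_0})$, this holds initially with $\varepsilon_1=O(T^{-\varepsilon_0})$.

**Step 2: passing on the phase.** Let $\lambda=4\log T$, $W=\lceil\log T\rceil^L$, and $\psi_i=2\pi i/W$ for $i\in[W]$. Each layer $\ell<L$ has one head for every used frequency $j$ and every $i\in[W]$. Its query and key are supported on coordinate $j$, and its query, key and value are

$$\sqrt\lambda\,e^{\mathrm i\psi_i}\mathbf 1\{t<U_{\ell+1}\},\qquad\sqrt\lambda\,\pi_{zj}\mathbf 1\{z<U_\ell\},\qquad\mathbf 1\{z<U_\ell\}.$$

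For $t<U_{\ell+1}$, property (12) shows that each visible position $z<U_\ell$ has score within $\lambda\varepsilon_\ell$ of $\lambda\cos(\theta_jt+\psi_i)$. All other scores are zero. For $U_\ell\le t<U_{\ell+1}$, the output is therefore $o_t^{ji}=\Gamma_t(\theta_jt+\psi_i)+O(\lambda\varepsilon_\ell)$, where

$$\Gamma_t(\psi)=\frac{U_\ell\,e^{\lambda\cos\psi}}{U_\ell\,e^{\lambda\cos\psi}+t+1-U_\ell}.$$

The function $\Gamma_t$ is increasing in $\cos\psi$, so its total variation on the circle is at most $2$. Uniformly in $t$, it equals $1-o(1)$ when $\cos\psi\ge1/2$ and $o(1)$ when $\cos\psi\le-1/2$. Its first Fourier coefficient is real and satisfies

$$\hat\Gamma_t=\frac1{2\pi}\int_{-\pi/2}^{\pi/2}\big(\Gamma_t(\psi)-\Gamma_t(\pi-\psi)\big)\cos\psi\,d\psi\ge\frac{\sqrt3-o(1)}{2\pi}>\frac14.$$

The Riemann sum bound for functions of bounded variation gives

$$Y_{tj}:=\frac1W\sum_io_t^{ji}e^{\mathrm i\psi_i}=\hat\Gamma_t\,e^{-\mathrm i\theta_jt}+O(\lambda\varepsilon_\ell+1/W).$$

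At positions $t\ge U_\ell$, the map $F_\ell$ replaces $\pi_{tj}$ with $Y_{tj}/\max\{|Y_{tj}|,1/8\}$. It preserves everything else. This establishes (12) for the next layer with $\varepsilon_{\ell+1}=O(\lambda\varepsilon_\ell+1/W)$. By the choice of $W$, we have $\varepsilon_\ell=O(\log^{-2}T)$ for all $1\le\ell\le L$.

**Step 3: sink strengths.** In layer $\ell<L$, the rows $t\ge U_{\ell+1}$ are uniform, and together they contribute $O(\log T)$ to each column. In the other rows, a column $z<U_\ell$ receives weight $O(1/\min\{t+1,U_\ell\})$, because the scores of these columns agree up to $o(1)$. A column $z\ge U_\ell$ receives at most $1/(t+1-U_\ell)$. Therefore

$$M_\ell=O(U_{\ell+1}/U_\ell+\log T)=O(T^{\mu_\ell}+\log T).$$

**Step 4: retrieval.** Identify $\mathbb R^n$ with the $n/2$ used complex coordinates, and let $\odot$ denote coordinatewise multiplication. The last layer has one head. The query at the cue is $\pi_*\odot y$. At $z\in[T]$, the key is $\pi_z\odot\xi_z$ and the value is $v_z\log T$ clipped to $[-1,1]$. All other queries, keys and values are zero. The vectors $y$ and $\xi_z$ are first projected onto the ball of radius $\sqrt{2n}$. The model returns the output of this head.

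Since $n\ge100\log T$, with probability $1-o(1)$ none of the projections changes its argument. By (12), the needle then has score

$$\langle y,\xi_\sigma\rangle+O(n\varepsilon_L)=(\rho+o(1))n$$

with probability $1-o(1)$.

Given $(\sigma,y)$ with $|y|^2\le2n$, the unprojected score of every other haystack token is a centered Gaussian with variance at most $2n$. It exceeds $\rho n/2$ with probability at most $e^{-\rho^2n/16}\le T^{-6}$. Hence, with probability $1-o(1)$, the needle leads all other positions by at least $2\log T$ and receives weight $1-O(1/T)$. Its clipped value equals $\operatorname{sign}(v_\sigma)$ with probability $1-o(1)$. Thus $\mathrm{Adv}\to1$.

Finally, clipping the arguments of each map to the ranges used above makes all maps globally Lipschitz with polylogarithmic constants. The number of heads is polylogarithmic, and all queries and keys have squared norm $O(\log T)$. Conditions (A1)–(A3) therefore hold with polylogarithmic gain and constant scale. ∎
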